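# Why Depth Follows Lie Algebra Extensions: A Change-of-Variables View

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacks of parallelizable sequence layers can track dynamics that none of the layers can track alone. Heo et al. explain this by matching depth with Lie algebra extensions, and their proof passes through an exact sequence of local Lie groups. Here we prove their core theorem with one substitution, $h=e^{u}z$, and one line of linear algebra. The same substitution gives their results on solvable systems and bounded word problems, as well as their approximation rate in the explicit form $2\epsilon^{2^k}$. A separate, longer argument removes the short-time restriction present in the original proof.

## 1 Introduction

The state of a controlled system usually depends on the order of its inputs. The transitions of many efficient sequence layers commute, so their product forgets that order. Depth recovers part of what is lost.

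Heo, Ngotiaoco, Irie, Gershman and Sabatini [1] make this precise. Their core result [1, Thm. 3.4] turns an extension $0\to\mathfrak a\to\mathfrak g\to\mathfrak h\to0$ into a 2-layer model, with one layer for $\mathfrak h$ and one for $\mathfrak a$. Their upper bounds on depth and error rest on it. The proof lifts the system to its flow and integrates the extension to local Lie groups. It then factors the flow through a local section, identifies the generator of each factor, and vectorizes the result.

The statement, however, concerns only Lie algebras and linear differential equations. *Can the proof be carried out with these alone?*

We show that it can. In logarithmic coordinates the section may be taken linear, and the claim that the second layer belongs to $\mathfrak a$ becomes the equation of the first layer. The ingredients are classical and are credited in Sec. 4.2. Our contribution is the short proof they give, together with an all-time version of the theorem.

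## 2 Mathematical Preliminaries

This section fixes notation and recalls the definitions of [1] that we need.

### 2.1 Lie algebras

Lie algebras are real and finite-dimensional, and matrices carry the operator norm. We write $\mathrm{ad}_uX=[u,X]$. For matrices, $e^{\mathrm{ad}_u}X=e^uXe^{-u}$. The *derived series* is $\mathfrak g^{(0)}=\mathfrak g$, $\mathfrak g^{(j+1)}=[\mathfrak g^{(j)},\mathfrak g^{(j)}]$.

An *extension* $0\to\mathfrak a\to\mathfrak g\xrightarrow{\theta}\mathfrak h\to0$ is a surjective homomorphism $\theta$ with kernel $\mathfrak a$. A *linear section* is a linear map $\sigma:\mathfrak h\to\mathfrak g$ with $\theta\sigma=\mathrm{id}$. It need not preserve brackets.

For $u\in\mathfrak g$, define an operator on $\mathfrak g$ by
$$D_u=\int_0^1e^{s\,\mathrm{ad}_u}\,ds .$$
It is a power series in $\mathrm{ad}_u$, so
$$D_0=\mathrm{id},\qquad \theta D_u=D_{\theta u}\,\theta. \tag{1}$$

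### 2.2 State-space models

A *state-space model* (SSM) $\mathbf S_{\mathfrak g}$ is a system
$$\dot h=A(x)h+b(x),\qquad h\in\mathbb R^n,$$
with analytic coefficients, whose *generators* $A(x)$ generate the Lie algebra $\mathfrak g\subseteq\mathfrak{gl}(n,\mathbb R)$. Input paths $x(t)$ are measurable and locally bounded. Curves are absolutely continuous, and differential equations hold almost everywhere. We often omit the arguments $x$ and $t$.

### 2.3 Deep structure and simulation

In a *deep SSM*, the input of each layer is a smooth function of $x$ and of the states of earlier layers. A layer can take its own coefficients as input, so these coefficients may be any such smooth functions.

A layer is *abelian* if its vector fields commute. The simplest example is an *integrator* $\dot u=v$, where $v$ is the input of the layer.

An initialized deep SSM *simulates* $\mathbf S_{\mathfrak g}$ if a smooth surjective submersion, the *output map*, sends its state to $h(t)$ for every input path.

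## 3 Theory

Lemma 3.1 records one substitution. Thm. 3.2 and the results on abelian layers come from two choices of the curve in that lemma.

### 3.1 Change of variables in a single layer

**Lemma 3.1.** *For every matrix curve $u(t)$,*
$$\tfrac{d}{dt}e^{u}=(D_u\dot u)\,e^{u}. \tag{2}$$
*Consequently, $h=e^uz$ solves $\dot h=Ah+b$ if and only if*
$$\dot z=Bz+e^{-u}b,\qquad B=e^{-\mathrm{ad}_u}\bigl(A-D_u\dot u\bigr). \tag{3}$$

Eq. (2) is the usual derivative of the matrix exponential [2]. App. A.1 verifies both claims.

### 3.2 Expressivity of deep structure

**Exact representation.** We state the core theorem with its layers written out. As in [1], the quotient $\mathfrak h$ is given as an algebra of matrices. Such a realization always exists by Ado's theorem, and App. A.3 constructs one without that theorem.

**Theorem 3.2** ([1, Thm. 3.4]). *Let $0\to\mathfrak a\to\mathfrak g\xrightarrow{\theta}\mathfrak h\to0$ be an extension, with $\mathfrak h\subseteq\mathfrak{gl}(m,\mathbb R)$. For every $\mathbf S_{\mathfrak g}$ there are $\delta>0$ and smooth $\mathfrak g$-valued maps $u(H)$ and $B(H,x)$ such that the 2-layer SSM*
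$$
\begin{aligned}
\dot H&=\theta(A(x))\,H, & H(0)&=I,\\
\dot z&=B(H,x)\,z+e^{-u(H)}b(x),\qquad & z(0)&=h(0)
\end{aligned} \tag{4}
$$
*has the following properties.*

1. *It simulates $\mathbf S_{\mathfrak g}$, with output map $(H,z)\mapsto e^{u(H)}z$.*
2. *Its second generator $B(H(t),x(t))$ lies in $\mathfrak a$ as long as $\int_0^t\|\theta A\|<\delta$.*

The complete proof is in App. A.2.

*Proof sketch.* For short times $H=e^w$ with $w\in\mathfrak h$. By (2), the first layer reads $D_w\dot w=\theta A$. Take $u=\sigma w$ in Lemma 3.1. Then $\theta(A-D_u\dot u)=\theta A-D_w\dot w=0$, so $B\in\mathfrak a$. ∎

Part 1 is the statement printed in [1]. Part 2 is its real content, and the proof in [1] likewise establishes it only near the identity. If we replace $B$ by its projection $B-\sigma\theta B$, the layers have generators in $\mathfrak h$ and $\mathfrak a$ everywhere, and they reproduce $h$ on the same window. No splitting of the extension is assumed. The second layer keeps the original dimension $n$ and carries the translation term directly.

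The window can be removed by choosing the representation of $\mathfrak h$ suitably. This goes beyond what is proved in [1], and none of our other proofs uses it.

**Proposition 3.3.** *For every extension $0\to\mathfrak a\to\mathfrak g\xrightarrow{\theta}\mathfrak h\to0$ and every $\mathbf S_{\mathfrak g}$, some 2-layer SSM with the following generators simulates $\mathbf S_{\mathfrak g}$ for all inputs and all times. The first generator is $\rho(\theta A(x))$, for a faithful representation $\rho$ of $\mathfrak h$. The second always lies in $\mathfrak a$, up to padding with a zero block.*

App. A.3 gives the construction.

For abelian layers we use Lemma 3.1 with the simpler choice $\dot u=A$. As in the corresponding proofs of [1], the target is now homogeneous. A translation term is first absorbed by appending a constant coordinate, and $A$ and $\mathfrak g$ then refer to the augmented system.

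Repeating the substitution gives Fer's recursion [3]:
$$A_0=A,\qquad \dot u_j=A_j,\quad u_j(0)=0,\qquad A_{j+1}=\int_0^1s\,e^{-s\,\mathrm{ad}_{u_j}}[A_j,u_j]\,ds. \tag{5}$$
Each $A_j$ is a smooth function of $x,u_0,\dots,u_{j-1}$. The matrices $u_0,\dots,u_{k-1}$ therefore form a stack of $k\ge1$ integrators. We store $h(0)$ in constant coordinates of the first layer and take the output
$$\hat h=e^{u_0}\cdots e^{u_{k-1}}h(0). \tag{6}$$

**Corollary 3.4** ([1, Cor. 3.5]). *If $\mathfrak g^{(k)}=0$, the abelian $k$-layer SSM (5)–(6) simulates $\mathbf S_{\mathfrak g}$ for all inputs and all times.*

See App. A.4 for the proof.

As an illustration, take the Heisenberg generators $A=x_1E_{12}+x_2E_{23}$, where the $E_{ij}$ are $3\times3$ matrix units. The first layer stores the totals $p_i=\int x_i$. The second integrates $A_1=\frac12(x_1p_2-x_2p_1)E_{13}$. It thus stores a signed area, which is the order information missing from the totals.

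**Approximation.** The same stack applies when $\mathfrak g$ is not solvable. Each layer then squares the *generator mass* $\epsilon=\int_0^T\|A\|$, or does better.

**Corollary 3.5** ([1, Cor. 3.6]). *For any $\mathfrak g$ and any input with $\epsilon\le\frac12$, the abelian $k$-layer SSM (5)–(6) satisfies*
$$\|h(T)-\hat h(T)\|\le2\,\epsilon^{2^k}\|h(0)\|.$$
*For all $\epsilon<1$, the bound holds with the factor $2$ replaced by a constant depending only on $k$.*

The estimate is derived in App. A.5.

Finally, a *word problem* asks for the product of a string of letters in a finite monoid. Each letter is presented as a constant input for one unit of time.

**Corollary 3.6** ([1, Prop. 3.7]). *On words of length at most $T$, every word problem is solved by an abelian SSM with $\lfloor\log_2T\rfloor+1$ layers and a smooth output map.*

App. A.6 reduces this to Cor. 3.4.

## 4 Discussion

The simplification comes from Eq. (1). A Lie algebra homomorphism commutes with every power series in $\mathrm{ad}$, so $\theta$ never has to be integrated to a map of groups.

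The corollaries also benefit from the order in which layers are built. Heo et al. remove the last ideal of the derived series and recurse on the quotient, which needs a new faithful representation at each step. We recurse on $[\mathfrak g,\mathfrak g]$, which already consists of matrices.

| Result | Tools in [1] | Tools here, besides Lemma 3.1 |
|---|---|---|
| Core theorem | Lift, exact sequence of local groups, local section, adjoint equivariance, vectorization | Linear section, local existence for one ODE |
| Solvable systems | Faithful representations of successive quotients | Integration by parts |
| Error rate | Nilpotent truncation, Magnus remainder estimate | One norm inequality |
| Word problems | Lyndon factorization, free Lie algebras | A leading term |

### 4.1 Future directions

The first layer in Prop. 3.3 can be very wide, and it would be useful to know the least width that permits all-time simulation. It is also natural to ask whether trained layers resemble the integrators in (5).

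### 4.2 Related Work

**Cascade decompositions.** Krener [4] developed cascade decompositions of control systems with finite-dimensional Lie algebras. Cariñena, Grabowski and Ramos [5] reduce an equation on a Lie group to equations on a homogeneous space and a subgroup. Factoring a flow through a section, as both [1] and we do, belongs to this tradition.

The closest formula to ours is due to Coffi-Nketsia and Haddad [6, Eq. (3)]. Up to a sign convention, their formal series is the Taylor series of our $B$ in the coordinate $w$. They develop a calculus of formal series to show that it embeds an extension into a wreath product. We obtain $B$ from a substitution and have no homomorphism identity to check. The equation $D_w\dot w=\theta A$ is that of Magnus [7].

**Products of exponentials.** Recursion (5) is due to Fer [3]. Its order doubling, and the technique of bounding it by a scalar recursion, are known [8, Sec. 2.10.1]. Bagnasacco et al. [9] study its termination for driven spins. Global product formulas for solvable algebras go back to Wei and Norman [10]. In Cors. 3.4 and 3.5, our observation is that Fer's factors are already the layers of a deep SSM.

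**State tracking.** Shakerinava et al. [11] and Rochau [12] relate depth to derived length for finite groups in discrete time. The encoding $a\mapsto1+a$ in App. A.6 is the Magnus embedding [13].

## 5 Conclusion

The correspondence between depth and extensions follows from the substitution $h=e^uz$. Taking $u$ to be a linear lift of the logarithm of the quotient flow proves the core theorem. Taking $u=\int A$ proves its consequences for abelian layers.

## 6 Limitations

We do not revisit the lower bounds, the width estimate or the experiments of [1]. Our constructions use exact arithmetic and arbitrary smooth maps between layers, as that framework allows. The claim of simplicity concerns Thm. 3.2 and the three corollaries. Prop. 3.3 is a stronger statement with a longer proof.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Since $\partial_se^{su}=e^{su}u$,
$$\partial_s\bigl((\partial_te^{su})e^{-su}\bigr)=\partial_t(e^{su}u)\,e^{-su}-(\partial_te^{su})\,u\,e^{-su}=e^{su}\dot u\,e^{-su}.$$
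Integrating over $s\in[0,1]$ gives (2). For $h=e^uz$, the equation $\dot h=Ah+b$ becomes $(D_u\dot u)e^uz+e^u\dot z=Ae^uz+b$. Multiplying by $e^{-u}$ gives (3). ∎

### A.2 Proof of Theorem 3.2

Fix a linear section $\sigma$ and a smooth map $\ell:\mathbb R^{m\times m}\to\mathfrak h$ with $\ell(e^w)=w$ for small $w\in\mathfrak h$. To obtain $\ell$, multiply the matrix logarithm by a cutoff near $I$ and project linearly onto $\mathfrak h$. Set $u(H)=\sigma\ell(H)$, so that $u(I)=0$.

*Part 1.* Along the first layer, $\dot u=du_H\bigl(\theta(A(x))H\bigr)$ is a smooth $\mathfrak g$-valued function of $(H,x)$. Hence so is the matrix $B$ in (3), which we take as $B(H,x)$. Lemma 3.1 gives $h=e^{u(H)}z$. This map is linear and invertible in $z$, so it is a surjective submersion.

*Part 2.* Choose $\delta>0$ so that $\ell(e^w)=w$ and $\|D_w^{-1}\|\le2$ for all $w\in\mathfrak h$ with $\|w\|\le2\delta$. In the vector space $\mathfrak h$, solve
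$$\dot w=D_w^{-1}\theta A,\qquad w(0)=0.$$
While $\int_0^t\|\theta A\|<\delta$, we have $\|w(t)\|\le2\int_0^t\|\theta A\|<2\delta$. The solution therefore exists on the whole window.

By (2), $e^w$ solves the first equation of (4). Thus $H=e^w$ and $u=\sigma w$. Now (1) gives
$$\theta(A-D_u\dot u)=\theta A-D_w\dot w=0.$$
So $A-D_u\dot u\in\mathfrak a$. Since $\mathfrak a$ is an ideal, $e^{-\mathrm{ad}_u}$ preserves it, and $B\in\mathfrak a$. ∎

### A.3 Proof of Proposition 3.3

We replace the local logarithm by a polynomial normal form. Step 1 is a Frattini-type argument, and Step 3 follows Chevalley's construction of quotient representations [14, Sec. 11].

We use two textbook facts about a Lie algebra $\mathfrak n$ of nilpotent matrices. It is strictly upper triangular in some basis (Engel's theorem). The set $N=\exp\mathfrak n$ is a group, on which the finite logarithm series inverts $\exp$ (the Baker–Campbell–Hausdorff formula).

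**Step 1: a nilpotent kernel.** Let $\mathfrak s\subseteq\mathfrak g$ be a subalgebra of least dimension with $\theta(\mathfrak s)=\mathfrak h$. Put $\mathfrak n=\mathfrak s\cap\mathfrak a$, an ideal of $\mathfrak s$. We claim that every $Y\in\mathfrak n$ is a nilpotent matrix.

For large $d$, we have $\mathfrak s=\ker\mathrm{ad}_Y^d\oplus\operatorname{im}\mathrm{ad}_Y^d$. The kernel is a subalgebra by the Leibniz rule, and the image lies in $\mathfrak n$. By minimality, the kernel is all of $\mathfrak s$. The identity
$$(Y-\lambda)^pX=\sum_{i=0}^p\binom pi(\mathrm{ad}_Y^iX)(Y-\lambda)^{p-i}$$
then shows that $\mathfrak s$ preserves each generalized eigenspace $E_\lambda\subseteq\mathbb C^n$ of $Y$.

Let $\chi(X)$ be the real or the imaginary part of $\operatorname{tr}(X|_{E_\lambda})$, for $X\in\mathfrak s$. It vanishes on brackets. If $\chi(Y)\ne0$, then $\ker\chi$ would be a smaller subalgebra mapping onto $\mathfrak h$. Hence $\lambda\dim E_\lambda=0$, which proves the claim.

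**Step 2: a normal form modulo $N$.** The subspaces $V_0=\mathbb R^n$ and $V_{j+1}=\operatorname{span}(\mathfrak nV_j)$ are $\mathfrak s$-invariant, and they decrease to $0$ by Engel's theorem. In an adapted basis, $\mathfrak s$ is block upper triangular and $\mathfrak n$ is strictly so.

Let $P$ be the group of invertible block upper triangular matrices, and let $\Delta(g)$ be the block diagonal part of $g\in P$. For $j\ge1$, let $\mathfrak f_j$ be the space of matrices supported on block superdiagonals $j$ and higher.

Choose a complement $\mathfrak n_j$ of $\mathfrak n\cap\mathfrak f_{j+1}$ in $\mathfrak n\cap\mathfrak f_j$. An element of $\mathfrak n_j$ is determined by its $j$-th superdiagonal. So there is a linear projection $\pi_j$ of all matrices onto $\mathfrak n_j$ that reads only that superdiagonal. Put $c_j(g)=\pi_j(\Delta(g)^{-1}g)$.

For $Y\in\mathfrak n\cap\mathfrak f_j$, we have $\Delta(ge^Y)=\Delta(g)$ and $\Delta(g)^{-1}ge^Y\equiv\Delta(g)^{-1}g+Y$ modulo $\mathfrak f_{j+1}$. Therefore
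$$c_i(ge^Y)=c_i(g)\quad(i<j),\qquad c_j(ge^Y)=c_j(g)+\pi_j(Y). \tag{7}$$

Replace $g$ by $ge^{-c_j(g)}$ for $j=1,2,\dots$ in turn. By (7), finitely many steps produce an element $q(g)\in gN$ at which every $c_j$ vanishes.

The coset has no other such element. Indeed, if $0\ne Y\in\mathfrak n$ and $j$ is largest with $Y\in\mathfrak f_j$, then $c_j(q(g)e^Y)=\pi_j(Y)\ne0$. Thus $q$ is constant on cosets $gN$, and $q(I)=I$.

All exponentials above are finite sums, and $\Delta(g)^{-1}=\Delta(g^{-1})$. Hence the entries of $q(g)$ and $q(g)^{-1}$ are polynomials in the entries of $g$ and $g^{-1}$. Let $\kappa$ bound their degrees.

**Step 3: the first layer.** Consider the functions on $P$ that are constant on cosets $gN$ and polynomial of degree at most $\kappa$ in $(g,g^{-1})$. They form a finite-dimensional space that is stable under left translation. Arrange a basis in a column $f$. Then
$$f(pg)=R(p)f(g),\qquad q(g)=Q(f(g)),\qquad q(g)^{-1}=\bar Q(f(g))$$
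for some matrices $R(p)$ and linear maps $Q,\bar Q$.

The basis functions are independent, so the vectors $f(g)$ span their ambient space. It follows that $R$ is a smooth representation of $P$. Let $r$ be its differential, a Lie algebra representation with $R(e^X)=e^{r(X)}$.

Let $W$ be the common kernel of $r(\mathfrak n)$. It contains $y_0=f(I)$, because $f$ is constant on $N$. It is $\mathfrak s$-invariant, because $\mathfrak n$ is an ideal. Thus $r$ induces a representation $\rho$ of $\mathfrak s/\mathfrak n\cong\mathfrak h$ on $W$.

To see that $\rho$ is faithful, suppose $X\in\mathfrak s$ and $r(X)y_0=0$. Then $q(e^{\tau X})=Q(y_0)=I$, so $e^{\tau X}\in N$ for all $\tau$. Taking the logarithm for small $\tau\ne0$ gives $X\in\mathfrak n$.

The first layer is $\dot y=\rho(\theta A)y$ on $W$, with $y(0)=y_0$.

**Step 4: the second layer.** Take a linear section $\sigma:\mathfrak h\to\mathfrak s$ and put $K=\sigma\theta A$. Let $U(t)\in P$ solve $\dot U=KU$ with $U(0)=I$. The curve $f(U)=R(U)y_0$ solves $\dot y=r(K)y$, so it equals the first-layer state $y$. Hence
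$$Q(y)=q(U)=Ue^{u},\qquad \bar Q(y)=Q(y)^{-1},$$
where $u=\log(U^{-1}q(U))$ is a curve in $\mathfrak n$.

The variable $z=Q(y)^{-1}h$ starts at $h(0)$ and satisfies
$$\dot z=Bz+\bar Q(y)b,\qquad B=\bar Q(y)\bigl(A\,Q(y)-Q(\rho(\theta A)y)\bigr).$$
These coefficients are smooth functions of $(y,x)$. Along trajectories, differentiating $Q(y)=Ue^u$ with (2) gives
$$B=e^{-\mathrm{ad}_u}\bigl(U^{-1}(A-K)U-D_u\dot u\bigr).$$
Here $A-K\in\mathfrak a$ and $D_u\dot u\in\mathfrak n\subseteq\mathfrak a$. Conjugation by $U$ is the flow of $\dot X=[K,X]$, so it maps the ideal $\mathfrak a$ onto itself. Therefore $B\in\mathfrak a$ at all times. Composing $B$ with a linear projection onto $\mathfrak a$ makes it $\mathfrak a$-valued everywhere and leaves these trajectories unchanged.

Finally, append constant coordinates $z_*\in\mathbb R^n$ to the second layer, initialized at $0$. The output map $Q(y)z+z_*$ is a surjective submersion, and it returns $h(t)$ for all $t$. ∎

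### A.4 Proof of Corollary 3.4

When $\dot u=A$, integration by parts turns the generator in (3) into
$$B=e^{-\mathrm{ad}_u}A-\int_0^1e^{-s\,\mathrm{ad}_u}A\,ds=\int_0^1s\,e^{-s\,\mathrm{ad}_u}[A,u]\,ds.$$
This is the step in (5). Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$. Applying Lemma 3.1 $k$ times to each column gives, for any $\mathfrak g$,
$$\Phi=e^{u_0}\cdots e^{u_{k-1}}Z,\qquad \dot Z=A_kZ,\quad Z(0)=I. \tag{8}$$

If $A_j$ takes values in $\mathfrak g^{(j)}$, so does its integral $u_j$. Then (5) puts $A_{j+1}$ in $\mathfrak g^{(j+1)}$. Thus $\mathfrak g^{(k)}=0$ forces $A_k=0$, so $Z=I$ and $\hat h=h$.

The output (6) is linear and invertible in the stored vector $h(0)$, so it is a surjective submersion. ∎

### A.5 Proof of Corollary 3.5

Put $\epsilon_j(t)=\int_0^t\|A_j\|$, so that $\|u_j\|\le\epsilon_j$. From (5),
$$\dot\epsilon_{j+1}\le2\epsilon_j\dot\epsilon_j\int_0^1s\,e^{2s\epsilon_j}\,ds. \tag{9}$$
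If $\epsilon_j\le\frac12$, the integral is at most $\int_0^1se^s\,ds=1$, and hence $\epsilon_{j+1}\le\epsilon_j^2$. By induction, $\epsilon_k(T)\le\epsilon^{2^k}\le\frac14$.

By (8), $h-\hat h=\Phi\,(I-Z^{-1})\,h(0)$. Grönwall's inequality gives $\|\Phi(T)\|\le e^\epsilon$ and $\|I-Z(T)^{-1}\|\le e^{\epsilon_k(T)}-1$. By convexity,
$$e^{\epsilon}\bigl(e^{\epsilon_k(T)}-1\bigr)\le4e^{1/2}(e^{1/4}-1)\,\epsilon_k(T)\le2\epsilon^{2^k}.$$

For $\frac12<\epsilon<1$, Eq. (9) bounds each $\epsilon_j(T)$ by a constant depending only on $j$. Since $\epsilon^{2^k}>2^{-2^k}$ in this range, the second claim follows. ∎

### A.6 Proof of Corollary 3.6

Take as state space the real algebra whose basis is the set of words of length at most $T$. The product is concatenation, with longer words set to zero. Let $L_a$ be right multiplication by $\log(1+a)$, which is a finite sum. Set $A(x)=\sum_ax_aL_a$, and present the letter $a$ as the $a$-th unit vector.

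Starting from the empty word $1$, the input $a_1\cdots a_t$ leads to the state
$$(1+a_1)\cdots(1+a_t).$$
For $t\le T$, the term of highest degree is the input word itself. The finitely many words thus reach distinct states, and a smooth function can send each state to the label of the corresponding product.

Each $L_a$ raises degree by at least $1$, so each element of $\mathfrak g^{(j)}$ raises it by at least $2^j$. For $k=\lfloor\log_2T\rfloor+1$ we have $2^k>T$, and therefore $\mathfrak g^{(k)}=0$. Cor. 3.4 completes the proof. ∎
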